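# Universal Approximation Theorem for Passive Kerr Networks and the Cubic Schrödinger Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which nonlinear operators an optical network can approximate without amplification. The network carries one complex field. It consists of phase masks, one fixed free metaplectic transform, and thin Kerr layers of one fixed strength. Its compact-uniform limits on a bounded aperture are exactly the continuous operators that commute with constant phases and do not increase energy. Two Kerr layers suffice. One layer suffices if only the output intensity is prescribed, but not for the output field, whatever fixed attenuation is allowed. As an application, we consider the cubic Schrödinger equation on the line with two scalar bilinear controls. At any prescribed positive time, its solution operators approximate every continuous mass-preserving operator that commutes with constant phases. The proof uses a chirp-conjugated multiplier whose two chirps are written by the Kerr layers and depend on the input.

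## 1 Introduction

Optical neural networks process a field by alternating diffraction with local operations [17]. The usual universal approximation theorems do not describe what such a device can do. They allow large weights and additive biases, whereas a device without a power source has contractive weights and no biases. Dividing the weights by a constant restores contractivity. However, it also attenuates the output, by a factor that deteriorates with the complexity of the target and the accuracy. We ask whether this loss is unavoidable and, if it is not, how many nonlinear layers are needed to avoid it.

Let $\mathcal H=L^2(\mathbb R^d;\mathbb C)$. Fix a free metaplectic operator $\widehat S$, such as a Fourier transform or Fresnel propagation over a given distance, and a real number $\gamma\neq0$. The architecture is
$$
\mathcal N=U_L\circ\sigma_\gamma\circ U_{L-1}\circ\cdots\circ\sigma_\gamma\circ U_0,
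\qquad \sigma_\gamma(w)=e^{i\gamma|w|^2}w. \tag{1}
$$
The Kerr layer $\sigma_\gamma$ acts pointwise. Each $U_\ell$ is a finite product of phase masks and copies of $\widehat S$, and only the masks are trainable. On a bounded aperture $\Omega$ we use $\mathcal N^\Omega=\mathsf R_\Omega\mathcal N\mathsf E_\Omega$, where $\mathsf E_\Omega$ is extension by zero and $\mathsf R_\Omega$ is restriction.

Every limit $\mathcal G$ of such networks is continuous and satisfies
$$
\mathcal G(e^{i\theta}a)=e^{i\theta}\mathcal G(a)\quad(\theta\in\mathbb R),
\qquad \|\mathcal G(a)\|\le\|a\|. \tag{2}
$$
Our main result, Theorem 3.1, shows that there is no other restriction, already for $L=2$. In particular, an energy-preserving target is approximated with efficiency arbitrarily close to one. The number two is optimal, although $L=1$ suffices to approximate $|\mathcal G(a)|$.

The same question arises for the controlled equation
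$$
i\partial_t\psi=-\partial_x^2\psi-\gamma|\psi|^2\psi+\bigl(u_1(t)x+u_2(t)W(x)\bigr)\psi,
\qquad \psi(0)=a\in L^2(\mathbb R), \tag{3}
$$
where $W$ is any fixed nonzero real Schwartz function. Theorem 3.3 shows that, for every $T>0$, the maps $a\mapsto\psi(T)$ approximate every continuous operator satisfying (2) with equality of norms. One control thus steers a whole compact family of initial states. The case of a single state is small-time global approximate controllability of (3).

The linear stages draw on the work of Abdeljawad and Rezoug [1]. They write a metaplectic branch as a chirp, a Fourier multiplier and the conjugate chirp. They then choose a kernel that is constant on a difference set, so that the branch computes an exact average. Chirps appear twice in our construction.

- With fixed chirps, their mechanism produces exact couplings between pixels, and hence all linear stages. The number of propagation steps does not depend on $S$, which gives arbitrarily short control times in (3).
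- With chirps written by the Kerr layers, a scheme of similar form produces the nonlinearity. The first layer turns the input into a chirp whose frequency encodes that input. A contractive multiplier evaluates the target at this frequency. The second layer writes the conjugate chirp, and an average collects the light.

The Kerr phase has a fixed sign, so the conjugate chirp is produced only modulo $2\pi$. We arrange this by quantizing the intensities that enter the second layer.

The results are qualitative and concern the ideal classical model (1). We do not bound the number or size of the masks, the peak intensity, or the controls. Equation (3) is treated only in dimension one.

### 1.1 Related work

Universality with unrestricted weights is known for averaging neural operators [16], metaplectic neural operators [1] and complex-valued networks [27]. Nonlinear waves followed by a trained readout are studied in [19]. Savinson et al. [25] and Rahman, Shen and Ozcan [24] prove universality for optical systems whose nonlinearity comes from the encoding of the data. The latter also analyze the limits imposed by diffraction efficiency. To our knowledge, no earlier theorem reaches the energy bound (2) for general targets.

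Lie-algebraic arguments show that a Kerr-type gate makes linear quantum optics universal [18, 23]. Related arguments apply to ensembles of control systems [2]. These constructions use an unbounded number of nonlinear steps. Linear universality of masks and propagation goes back to [20, 22]; see [11] for a recent discrete decomposition. We claim no novelty for Proposition 2.4, but we need the particular proof given here.

Mielnik [21] asked which transformations external potentials can induce in a nonlinear wave equation; see also [13, 28]. The use of the cubic nonlinearity to separate two states is analyzed in [8]. Theorem 3.3 gives the complete closure for (3).

For bilinear control, Duca and Nersesyan [9] and Duca and Pozzoli [10] obtained small-time control of phases with power nonlinearities. Step 1 in the proof of Theorem 3.3 follows their approach. Small-time global approximate controllability was proved for linear equations by Beauchard and Pozzoli [5], and for the logarithmic equation by Beauchard, Carles and Pozzoli [4]. Our statement covers the cubic equation and prescribes a nonlinear map on a compact set of states.

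Three further ideas are borrowed. Writing a phase, applying a multiplier and erasing the phase resembles the use of phase estimation in [14]. Averaging over staggered quantizers is the classical method of dithering. The one-layer obstruction is a Fourier-measure bound of the kind associated with shallow networks [3].

### 1.2 Organization of the paper

Section 2 defines the networks, treats the linear stages and gives the finite-dimensional construction. Section 3 proves the approximation theorems for (1) and (3).

## 2 Preliminaries and passive Kerr networks

Throughout, $\Omega\subset\mathbb R^d$ is bounded and measurable, with positive measure. Inner products are linear in the first variable. A *contraction* is a complex-linear operator of norm at most one.

### 2.1 Function spaces and Fourier convention

We write
$$
\mathscr Ff(\xi)=\int e^{-2\pi ix\cdot\xi}f(x)\,dx,
\qquad D_Af(x)=|\det A|^{-1/2}f(A^{-1}x).
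$$
A *mask* is multiplication by $e^{i\phi}$ with $\phi$ real and measurable. A *unimodular multiplier* is an operator $\mathscr F^{-1}\mathsf M\mathscr F$ with $\mathsf M$ a mask.

Unless stated otherwise, closures of classes of maps refer to uniform convergence on compact sets. For contractions this is strong convergence.

**Lemma 2.1 (Composition of limits).** *Let $\mathcal A_1,\mathcal A_2$ be classes of continuous maps on $\mathcal H$. If $F_i\in\overline{\mathcal A_i}$, then $F_2\circ F_1\in\overline{\mathcal A_2\circ\mathcal A_1}$.*

*Proof.* Given a compact $K$, choose $\Phi_2\in\mathcal A_2$ within $\varepsilon$ of $F_2$ on the compact set $F_1(K)$. There is $\delta>0$ such that $\|\Phi_2(b)-\Phi_2(b')\|<\varepsilon$ whenever $b\in F_1(K)$ and $\|b-b'\|<\delta$. Now choose $\Phi_1\in\mathcal A_1$ within $\delta$ of $F_1$ on $K$. ∎

### 2.2 Metaplectic operators and Kerr networks

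A symplectic matrix $S$ is *free* if its upper right $d\times d$ block $B$ is invertible. Up to a constant phase, the associated metaplectic operator is
$$
\widehat S=\mathsf M'F_B\mathsf M'',\qquad F_B:=D_B\mathscr F, \tag{4}
$$
where $\mathsf M',\mathsf M''$ are masks with quadratic phases [1, Section 2.2]. This is the only property of $\widehat S$ that we use.

**Definition 2.2 (Kerr networks and passive operators).** A *linear stage* is a finite product of masks and copies of $\widehat S$. A *Kerr network with $L$ layers* is a map (1) in which each $U_\ell$ is a linear stage. A map on a complex Hilbert space is *passive* if it is continuous and satisfies (2).

The scalar function $\sigma_\gamma$ is continuous and preserves modulus, so it acts continuously on $\mathcal H$. Hence $\mathcal N$ and $\mathcal N^\Omega$ are passive, and $\mathcal N$ preserves the norm. Every mask is a strong limit of masks with $\phi\in C_c^\infty$. By Lemma 2.1, these smooth masks suffice in Theorem 3.1.

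### 2.3 Exact averaging and linear stages

Let $\mathcal W$ be the group generated by masks and unimodular multipliers.

**Lemma 2.3 (Independence of the transform).** *Let $w\in\mathcal W$ be a product of masks and $k$ unimodular multipliers. For every free $S$, the operator $w$ is a linear stage with $2k+4$ copies of $\widehat S$.*

*Proof.* For a symmetric invertible matrix $C$,
$$
-2x\cdot C^{-1}y=(x-y)\cdot C^{-1}(x-y)-x\cdot C^{-1}x-y\cdot C^{-1}y.
$$
Thus $F_C$ is a unimodular multiplier between two masks. Moreover $F_{C_1}F_{C_2}=D_{-C_1C_2^{-1}}$ for two such matrices. Every real square matrix is a product of two real symmetric matrices [6]. Therefore every $D_A$ is a product of masks and two unimodular multipliers.

Take $A=-BB^{-\mathsf T}$, so that $F_B^2=D_A$. Write $wD_A^{-(k+2)}$ using $k+2$ multipliers, and multiply on the right by $D_A^{k+2}$. Conjugation by $D_A$ preserves the class of masks and the class of multipliers. We can therefore move one factor $D_A$ next to each multiplier. This writes $w$ as a product of masks and $k+2$ factors $\mathsf TD_A$, with $\mathsf T$ a unimodular multiplier. Each such factor equals $F_B\mathsf MF_B$ for the mask $\mathsf M=F_B^{-1}\mathsf TF_B$. Now use (4). ∎

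**Proposition 2.4 (Linear stages).** *Every linear isometry of $\mathcal H$ lies in the closure of $\mathcal W$, and hence in the closure of the linear stages.*

*Proof.* Let $\mathfrak g$ consist of the bounded self-adjoint operators $H$ such that $e^{itH}$ lies in the operator-norm closure of $\mathcal W$ for all real $t$. By the Lie product formulas, $\mathfrak g$ is a real vector space closed under $i[\cdot,\cdot]$. It contains multiplication by indicator functions. It also contains convolution $\mathcal K$ with any real even $\chi\in C_c^\infty(\mathbb R^d)$.

Let $Q,Q'$ be disjoint bounded measurable sets. As in [1], take $\chi=1$ on the difference set of $Q\cup Q'$. Then
$$
-[\mathbf 1_Q,[\mathbf 1_{Q'},\mathcal K]]f
=\mathbf 1_Q\int_{Q'}f+\mathbf 1_{Q'}\int_Qf. \tag{5}
$$
This operator and its conjugates by masks belong to $\mathfrak g$.

Let $X$ be spanned by the indicators of finitely many disjoint bounded sets. The operators (5), their conjugates by masks constant on these sets, and their commutators span the traceless Hermitian operators on $X$. Hence $SU(X)\oplus I_{X^\perp}$ lies in the closure of $\mathcal W$.

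Finally, let $U$ be an isometry and let $f_1,\dots,f_p$ be orthonormal. Approximate $(f_i)$ and $(Uf_i)$ by two orthonormal families in one such space $X$, with $\dim X>p$. An element of $SU(X)$ carries the first family to the second. ∎

### 2.4 Auxiliary results for the universality proof

For a countable set $I$, a *mode layer* on $\ell^2(I)$ is a map
$$
\Sigma(x)_\alpha=\sigma_{\gamma_\alpha}(x_\alpha),\qquad \alpha\in I,
$$
with arbitrary strengths $\gamma_\alpha>0$. In Section 3 these strengths will be obtained from the fixed constant $\gamma$ by choosing the areas of pixels.

#### 2.4.1 One Kerr layer produces prescribed amplitudes

Let $\mathbb B$ be the closed unit ball of $\mathbb C^n$, with standard basis $e_1,\dots,e_n$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$, write $v\cdot\zeta=\operatorname{Re}\langle\zeta,v\rangle$, and let $\mathbb L=\mathbb Z^{2n}$. For $1\le j\le n$ and $v\in\mathbb L$, set
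$$
\zeta^j(z)=\overline{z_j}\,z,\qquad \theta^j=\pi e_j,\qquad
\omega_{j,v}(z)=\frac{z_j}{|z_j|}\,e^{iv\cdot(\zeta^j(z)+\theta^j)},
$$
with $z_j/|z_j|=0$ when $z_j=0$.

Fix $q\in\mathbb N$ and $\delta>0$. Let $\mathcal B_j$ be the space of smooth maps $b:\mathbb C^n\to\mathbb C^q$ that are invariant under $z\mapsto e^{i\theta}z$ and vanish for $|z_j|\le\delta$.

**Lemma 2.5 (Multipliers on an input-dependent chirp).** *Let $0<\lambda<1$, and let $b_j\in\mathcal B_j$ satisfy $|b_j(z)|\le\lambda|z_j|$ on $\mathbb C^n$. There are weights $\rho_v>0$ with $\sum_{v\in\mathbb L}\rho_v^2=1$ and the following property.*

*Let $V\subset\mathbb L$ be finite, and let $r_{j,v}\in\mathcal B_j$ be arbitrary for $v\in V$. For every sufficiently small $h>0$ there are contractions $C_0,C_1$ and a mode layer $\Sigma_1$ such that $y=C_1\Sigma_1(C_0z)\in(\mathbb C^q)^V$ satisfies*
$$
y_v=\rho_v\sum_{j=1}^n e^{i|z_j|^2/h}\,\omega_{j,v}(z)\bigl(b_j(z)+h\,r_{j,v}(z)\bigr)+O(h^2) \tag{6}
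$$
*as $h\to0$, uniformly for $z\in\mathbb B$ and $v\in V$.*

*Proof.* **Symbols.** For $\operatorname{Re}\zeta_j>0$, let $Z_j(\zeta)\in\mathbb C^n$ have $j$th coordinate $\sqrt{\operatorname{Re}\zeta_j}$ and $k$th coordinate $\zeta_k/\sqrt{\operatorname{Re}\zeta_j}$ for $k\ne j$. Then $Z_j(\zeta^j(z))=\overline{z_j}z/|z_j|$.

Choose $\chi_0\in C_c^\infty(\{|\zeta|<2\})$ with values in $[0,1]$, equal to one on $\mathbb B$. For $b\in\mathcal B_j$, put
$$
m[b](\zeta)=\chi_0(\zeta)\,\frac{b(Z_j(\zeta))}{\sqrt{\operatorname{Re}\zeta_j}},
$$
extended by zero to $\operatorname{Re}\zeta_j\le0$. This function is smooth and vanishes for $\operatorname{Re}\zeta_j\le\delta^2$. It satisfies
$$
z_j\,m[b](\zeta^j(z))=\frac{z_j}{|z_j|}\,b(z),\qquad z\in\mathbb B. \tag{7}
$$

We also regard $m[b]$ as a function on the torus $\mathbb R^{2n}/2\pi\mathbb L$, with Fourier series $\sum_w\widehat m(w)e^{iw\cdot\zeta}$. Its coefficients decay faster than any power. The symbols $m_j=m[b_j]$ satisfy $|m_j|\le\lambda$. Their translates $m_j(\cdot-\theta^j)$ have disjoint supports, because distinct $\theta^j$ are at distance $\pi\sqrt2>4$ on the torus.

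**Weights.** Consider the operator from $\ell^2(\{1,\dots,n\}\times\mathbb L)$ to $\ell^2(\mathbb L;\mathbb C^q)$ given by
$$
(\mathsf Tx)_v=\sum_je^{iv\cdot\theta^j}\sum_w\widehat m_j(w)\,x_{j,v+w}.
$$
Write $x_{j,v}=\int X_j(\zeta)e^{iv\cdot\zeta}d\zeta$, with normalized Haar measure. Then $\mathsf Tx$ corresponds to $\sum_j(m_jX_j)(\cdot-\theta^j)$. Plancherel's theorem and the disjointness of the supports give $\|\mathsf T\|\le\lambda$.

Fix $c\in(\lambda,1)$. Let $\rho_v$ be proportional to $(1+|v|/\Lambda)^{-n-2}$, normalized in $\ell^2$. Then $\sum_v\rho_v^2|v|^2<\infty$, and
$$
\left|\frac{\rho_v}{\rho_{v+w}}-1\right|\le(1+|w|/\Lambda)^{n+2}-1.
$$
Inserting the factor $\rho_v/\rho_{v+w}$ in the definition of $\mathsf T$ therefore changes the operator by at most
$$
\sum_{j,w}|\widehat m_j(w)|\bigl((1+|w|/\Lambda)^{n+2}-1\bigr)
$$
in norm. This tends to zero as $\Lambda\to\infty$. Fix $\Lambda$ so that the modified operator has norm less than $c$. The weights are now fixed, independently of $V$, $r_{j,v}$ and $h$.

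**The chirp.** Define
$$
\ell_{j,v}(z)=z_j+\tfrac h2\langle z,v\rangle,\qquad (C_0z)_{j,v}=c\rho_v\ell_{j,v}(z).
$$
Then $\|C_0\|\le c\bigl(1+\frac h2(n\sum_v\rho_v^2|v|^2)^{1/2}\bigr)$, which is at most one for small $h$. Give the mode $(j,v)$ the strength $(hc^2\rho_v^2)^{-1}$. Its output is $c\rho_vg_{j,v}$, where
$$
g_{j,v}=\ell_{j,v}(z)\exp i\Bigl(\frac{|z_j|^2}{h}+v\cdot\zeta^j(z)+\frac h4|\langle z,v\rangle|^2\Bigr).
$$
The phase is quadratic in $v$. For $z\in\mathbb B$ and $h\le1$, Taylor's formula gives
$$
g_{j,v}=e^{i|z_j|^2/h+iv\cdot\zeta^j(z)}\Bigl(z_j+hp_j(z,v)+O\bigl(h^2(1+|v|)^5\bigr)\Bigr),
$$
where $p_j(z,v)=\frac12\langle z,v\rangle+\frac i4z_j|\langle z,v\rangle|^2$. We regard $p_j$ as a polynomial in the $2n$ real coordinates of $v$.

Let $m=m[b]$ with $b\in\mathcal B_j$. By (7) and the rapid decay of $\widehat m$, for each fixed $v$,
$$
e^{iv\cdot\theta^j}\sum_w\widehat m(w)g_{j,v+w}
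=e^{i|z_j|^2/h}\,\omega_{j,v}\bigl(b+h\,\mathcal E_{j,v}b\bigr)+O(h^2), \tag{8}
$$
where
$$
\mathcal E_{j,v}b(z)=\frac{\overline{z_j}}{|z_j|}\,\bigl(p_j(z,v-i\nabla_\zeta)\,m\bigr)(\zeta^j(z)).
$$
In this last formula we use the compactly supported version of $m$. All its derivatives vanish for $\operatorname{Re}\zeta_j\le\delta^2$, and $p_j(e^{i\theta}z,v)=e^{i\theta}p_j(z,v)$. Hence $\mathcal E_{j,v}b\in\mathcal B_j$.

**The correction.** For $v\in V$, put $m_{j,v}=m[r_{j,v}-\mathcal E_{j,v}b_j]$ and define
$$
(C_1x)_v=\frac1c\sum_je^{iv\cdot\theta^j}\sum_w\frac{\rho_v}{\rho_{v+w}}
\bigl(\widehat m_j(w)+h\,\widehat m_{j,v}(w)\bigr)x_{j,v+w}.
$$
The part independent of $h$ has norm less than one. The other part has norm $O(h)$, since $V$ is finite and the coefficients decay rapidly. Thus $C_1$ is a contraction for small $h$. Applying (8) to $m_j$ and to $m_{j,v}$ gives (6). ∎

#### 2.4.2 Demodulation by a second Kerr layer

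The term $h\,r_{j,v}$ in (6) carries negligible energy. A second layer with strength of order $1/h$ converts it into a phase of order one. We choose $b_j$ so that this layer also removes the rapid phase $|z_j|^2/h$.

**Proposition 2.6 (Coherent copies of the target).** *Let $G:\mathbb C^n\to\mathbb C^n$ be passive, and let $R,\varepsilon>0$. There are a finite set $I$, numbers $\mu_\alpha>0$ with $1-\varepsilon\le\sum_{\alpha\in I}\mu_\alpha^2\le1$, contractions $C_0,C_1$ and mode layers $\Sigma_1,\Sigma_2$ such that*
$$
u=\Sigma_2\circ C_1\circ\Sigma_1\circ C_0:\mathbb C^n\to(\mathbb C^n)^I
$$
*satisfies*
$$
\sum_{\alpha\in I}|u_\alpha(z)-\mu_\alpha G(z)|^2<\varepsilon^2\qquad(|z|\le R). \tag{9}
$$

*Proof.* Since $\sigma_{\kappa/R^2}(Rw)=R\sigma_\kappa(w)$, we may take $R=1$.

We may also assume that $G$ is smooth and that $|G(z)|\le\lambda|z|$ on $\mathbb C^n$ for some $\lambda<1$. To arrange this, convolve $G$ with a narrow radial mollifier. Then multiply by a constant slightly below one and by a radial cutoff vanishing near zero and for $|z|\ge2$. These operations preserve phase equivariance and change $G$ arbitrarily little on $\mathbb B$.

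Fix a small $\eta>0$ and a large integer $N$, and put $M=4/\eta^2$. We apply Lemma 2.5 with $q=Nn$. Coordinates of $\mathbb C^q$ are labelled $(s,l)$, where $1\le s\le N$ and $1\le l\le n$.

**Allocation of the labels.** The $j$th input mode will supply a number of labels $s$ proportional to its energy. For $z\ne0$, put
$$
t_j(z)=N\,\frac{|z_1|^2+\dots+|z_j|^2}{|z|^2},\qquad 0\le j\le n.
$$
Let $\Theta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Define
$$
\chi_{j,s,l}=\Theta(s-1-t_{j-1})\,\Theta(t_j-s)\,\Theta\bigl(|G_l|/\eta-1\bigr).
$$
These functions vanish for $|z|\le\eta$, and they are smooth and phase invariant.

If $\chi_{j,s,l}(z)\ne0$, then $|G_l(z)|>\eta$ and $[s-1,s]\subset(t_{j-1},t_j)$. This has three consequences.

- (a) For given $z,s,l$, at most one $j$ has $\chi_{j,s,l}(z)\ne0$.
- (b) For given $z,j,l$, at most $N|z_j|^2/|z|^2$ labels $s$ have $\chi_{j,s,l}(z)\ne0$.
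- (c) $\chi_{j,s,l}$ vanishes for $|z_j|\le\delta:=\eta/\sqrt N$.

**Quantized amplitudes.** Choose smooth $1$-periodic functions $\operatorname{saw}_s:\mathbb R\to[0,2]$ with $\operatorname{saw}_s(t)=t$ on $[s/N,\,1+(s-1)/N]$. For every real $t$,
$$
t-\operatorname{saw}_s(t)\in\mathbb Z\quad\text{for all but at most one }s. \tag{10}
$$
Near the support of $\chi_{j,s,l}$, define
$$
\beta_{j,s,l}=\Bigl(|G_l|^2-\frac1M\operatorname{saw}_s\bigl(|z_j|^2+M|G_l|^2\bigr)\Bigr)^{1/2},
\qquad
\vartheta_{j,s,l}=2\pi\operatorname{saw}_s\Bigl(\frac{\arg(\overline{z_j}G_l)}{2\pi}\Bigr).
$$
On that support, $\overline{z_j}G_l\neq0$ and the radicand is at least $\eta^2/2$. Periodicity removes the ambiguity of the argument. Both functions are therefore smooth and phase invariant there, and
$$
0\le|G_l|-\beta_{j,s,l}\le\eta. \tag{11}
$$

Set $(b_j)_{s,l}=N^{-1/2}\chi_{j,s,l}\beta_{j,s,l}$. By (c), $b_j\in\mathcal B_j$. By (b) and (11),
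$$
|b_j(z)|^2\le\frac{|z_j|^2}{|z|^2}\,|G(z)|^2\le\lambda^2|z_j|^2.
$$
Lemma 2.5 provides weights $\rho_v$. Choose a finite $V$ with $\sum_{v\in V}\rho_v^2\ge1-\varepsilon$, and prescribe the real-valued corrections
$$
(r_{j,v})_{s,l}=N^{-1/2}\chi_{j,s,l}\,
\frac{\vartheta_{j,s,l}-v\cdot(\zeta^j+\theta^j)}{2M\beta_{j,s,l}}.
$$
They belong to $\mathcal B_j$. Let $y$ be as in (6), where $h\to0$ through values with $1/h\in2\pi\mathbb N$.

**The second layer.** Put $I=V\times\{1,\dots,N\}$ and $\mu_{v,s}=\rho_v/\sqrt N$. Give the mode $(v,s,l)$ the strength $M/(h\mu_{v,s}^2)$, so that
$$
u_{v,s,l}/\mu_{v,s}=\sigma_{M/h}\bigl(y_{v,s,l}/\mu_{v,s}\bigr).
$$
All constants in the error terms below are independent of $h$ and $z\in\mathbb B$. The layer preserves moduli, so (6), (a) and (11) give
$$
|u_{v,s,l}/\mu_{v,s}-G_l|\le2|G_l|+O(h) \tag{12}
$$
for all indices.

Now fix $z\in\mathbb B$ and $l$ with $|G_l(z)|\ge2\eta$. Call $s$ *good* if both of the following hold:

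- the interval $(s-2,s+1)$ contains none of $t_0,\dots,t_n$;
- $s$ is not the exceptional label in (10) for any of the at most $2n$ arguments of $\operatorname{saw}_s$ used above.

At most $3(n+1)+2n=5n+3$ labels are not good.

For a good $s$, one index $j$ has $\chi_{j,s,l}(z)=1$, and all others have $\chi_{j',s,l}(z)=0$. Write $\beta=\beta_{j,s,l}$ and $r=\sqrt N\,(r_{j,v})_{s,l}$. Then
$$
y_{v,s,l}/\mu_{v,s}=e^{i|z_j|^2/h}\,\omega_{j,v}\,(\beta+hr)+O(h^2).
$$
Its squared modulus is $\beta^2+2h\beta r+O(h^2)$. Consequently
$$
u_{v,s,l}/\mu_{v,s}
=\beta\;e^{i(|z_j|^2+M\beta^2)/h}\;\omega_{j,v}\,e^{2iM\beta r}+O(h).
$$
By (10), $|z_j|^2+M\beta^2$ is an integer, so the first exponential equals one. Again by (10),
$$
\omega_{j,v}\,e^{2iM\beta r}=\frac{z_j}{|z_j|}\,e^{i\vartheta_{j,s,l}}=\frac{G_l}{|G_l|}.
$$
Thus (11) gives $|u_{v,s,l}/\mu_{v,s}-G_l|\le\eta+O(h)$ for good $s$.

Use (12) for the remaining labels, and for the indices $l$ with $|G_l|<2\eta$. Since $|G|\le1$ on $\mathbb B$, the left side of (9) is at most
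$$
16n\eta^2+\frac{4(5n+3)}N+O(h).
$$
Choose $\eta$ and $N$ first, and $h$ last. ∎

## 3 Universal approximation by passive Kerr networks

The transform and the Kerr constant are fixed before the target, the compact set and the accuracy are chosen.

**Theorem 3.1.** *Fix a free symplectic matrix $S$ and $\gamma\ne0$.*

1. *Let $\mathcal G$ be passive on $L^2(\Omega)$, let $K\subset L^2(\Omega)$ be compact, and let $\varepsilon>0$. There is a Kerr network with two layers such that*
$$
\sup_{a\in K}\|\mathcal N^\Omega(a)-\mathcal G(a)\|<\varepsilon.
$$
2. *Let $\mathcal G$ be passive on $\mathcal H$, with $\|\mathcal G(a)\|=\|a\|$ on a compact set $K$. Then the same estimate holds for $\mathcal N$ on the whole space.*
3. *In the setting of part 1, there is a Kerr network with one layer such that*
$$
\sup_{a\in K}\bigl\|\,|\mathcal N^\Omega(a)|-|\mathcal G(a)|\,\bigr\|<\varepsilon.
$$
4. *For each $c\in(0,1]$, some passive $\mathcal G$ on $L^2(\Omega)$ with $\|\mathcal G(a)\|=c\|a\|$ is not in the closure of the operators $\mathcal N^\Omega$ with one layer.*

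*Proof.* By Lemma 2.1 and Proposition 2.4, in parts 1–3 we may use arbitrary linear isometries of $\mathcal H$ in place of linear stages. Complex conjugation preserves the classes of isometries and of passive maps, and changes $\gamma$ to $-\gamma$. We may therefore assume $\gamma>0$. Let $R>0$ bound the norms in $K$. It suffices to obtain errors that tend to zero with $\varepsilon$.

**Reduction to finitely many modes.** Consider the orthogonal projections $P$ onto step functions on finitely many dyadic cubes, intersected with $\Omega$ in parts 1 and 3. They converge strongly to the identity as the cubes shrink and exhaust the space. By continuity of $\mathcal G$ and compactness of $K$, one of them satisfies
$$
\sup_{a\in K}\|P\mathcal G(Pa)-\mathcal G(a)\|<\varepsilon.
$$
Let $Q_1,\dots,Q_n$ be its cells of positive measure. Let $\iota_0:\mathbb C^n\to\mathcal H$ send $e_l$ to the normalized indicator of $Q_l$. Apply Proposition 2.6 to the passive map $G=\iota_0^*\circ\mathcal G\circ\iota_0$.

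The weighted average $C_2u=\sum_\alpha\mu_\alpha u_\alpha$ is a contraction. By (9),
$$
\|\iota_0C_2u(\iota_0^*a)-\mathcal G(a)\|\le\varepsilon':=(2+R)\varepsilon\qquad(a\in K). \tag{13}
$$

**Realization on pixels.** Let $E$ be a half-space containing $\Omega$ and the cells $Q_l$. For the layer $\Sigma_k$, with strengths $\gamma_\alpha$, choose disjoint subsets of $E$ with measures $\gamma/\gamma_\alpha$. Let $\iota_k$ send the coordinate vectors to their normalized indicators. Then $\iota_k$ is an isometry, and
$$
\sigma_\gamma\circ\iota_k=\iota_k\circ\Sigma_k,\qquad k=1,2.
$$

Fix an isometry $J:\mathcal H\to L^2(\mathbb R^d\setminus E)$. For a contraction $C:\mathcal H\to L^2(E)$, the operator
$$
\widetilde C=C+J(\mathrm{Id}-C^*C)^{1/2}
$$
is an isometry of $\mathcal H$ with $\mathbf 1_E\widetilde C=C$. Let $U_0,U_1,U_2$ be obtained in this way from $\iota_1C_0\iota_0^*$, $\iota_2C_1\iota_1^*$ and $\iota_0C_2\iota_2^*$, respectively.

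The layer $\sigma_\gamma$ is pointwise, and each $\iota_k^*$ ignores the complement of $E$. Hence $\mathcal N=U_2\circ\sigma_\gamma\circ U_1\circ\sigma_\gamma\circ U_0$ satisfies
$$
\mathbf 1_E\,\mathcal N(a)=\iota_0C_2u(\iota_0^*a).
$$
Together with (13), this proves part 1.

In part 2 we have $\|\mathcal N(a)\|=\|a\|=\|\mathcal G(a)\|$ on $K$. By (13), the energy of $\mathcal N(a)$ outside $E$ is at most $2R\varepsilon'$. This proves part 2.

**Intensities.** Choose disjoint sets $Q_{\alpha,l}\subset Q_l$ of measure $\mu_\alpha^2|Q_l|$. Let $\iota$ send the coordinate vectors of $(\mathbb C^n)^I$ to their normalized indicators. Keep $U_0$, and now obtain $U_1$ from $\iota C_1\iota_1^*$. The resulting one-layer network has output $\iota y$ on $\Omega$, where $y=C_1\Sigma_1(C_0z)$ and $z=\iota_0^*a$. Since $|y_{\alpha,l}|=|u_{\alpha,l}|$,
$$
\bigl\||\iota y|-|\iota_0G(z)|\bigr\|^2
=\sum_{\alpha,l}\bigl(|u_{\alpha,l}|-\mu_\alpha|G_l(z)|\bigr)^2
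+\Bigl(1-\sum_\alpha\mu_\alpha^2\Bigr)|G(z)|^2
\le\varepsilon^2+\varepsilon R^2.
$$
This proves part 3.

**One layer does not give fields.** Take $\mathcal G(a)=ce^{i\Lambda\|a\|^4}a$ with $\Lambda=128/c^2$. Fix a unit vector $a_0\in L^2(\Omega)$. For a network with one layer, put $f=U_0\mathsf E_\Omega a_0$ and $g=U_1^*\mathsf E_\Omega a_0$. Then
$$
t^{-1/2}\bigl\langle\mathcal N^\Omega(\sqrt t\,a_0),a_0\bigr\rangle
=\int e^{i\gamma t|f|^2}f\,\overline g\,dx,
\qquad \int|fg|\le1.
$$
Van der Corput's second-derivative estimate gives
$$
\Bigl|\int_1^2e^{i\xi t-i\Lambda t^2}dt\Bigr|\le8(2\Lambda)^{-1/2}=c/2\qquad(\xi\in\mathbb R).
$$
Integrating against $e^{-i\Lambda t^2}$ over $[1,2]$ therefore gives modulus at most $c/2$ for the network. For $\mathcal G$ it gives exactly $c$. The error on $\{\sqrt t\,a_0:1\le t\le2\}$ is thus at least $c/2$. ∎

**Remark 3.2.** The target need only be given on $K$. Suppose it is continuous there and satisfies (2) whenever both arguments lie in $K$. Extend it first to the phase orbits of $K$, and then to the whole space by Dugundji's extension theorem. Average $e^{-i\theta}\mathcal G(e^{i\theta}a)$ over $\theta$, and project radially onto the ball of radius $\|a\|$. The result is a passive extension. In particular, for nonnegative inputs the phase condition is empty, and the energy bound is the only constraint on a continuous target.

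We now turn to (3), using two known facts.

**(N1)** For bounded real $V(t,x)$, the equation $i\psi_t=-\psi_{xx}-\gamma|\psi|^2\psi+V\psi$ is globally well posed in $L^2(\mathbb R)$ and conserves the norm [7, 26]. Given $R$ and $A$, for all sufficiently small $t$,
$$
\int_0^t\bigl\||\psi|^2\psi\bigr\|_{L^2}\,ds\le Ct^{1/2}
\quad\text{whenever }\|a\|\le R,\ \ \int_0^t\|V\|_{L^\infty}\,ds\le A. \tag{14}
$$
Indeed, the left side is at most $t^{1/2}RY^2$, where $Y=\|\psi\|_{L^4([0,t];L^\infty)}$. The Strichartz estimate gives $Y\le C(R+AR+|\gamma|t^{1/2}RY^2)$, and a continuity argument bounds $Y$.

**(N2)** Let $\Psi_t$ be the flow for $V=0$. If $a_k\rightharpoonup a$ weakly in $L^2(\mathbb R)$, then $\Psi_ta_k\rightharpoonup\Psi_ta$ for every $t$ [12, 15].

On an interval where $u_1$ is constant, the substitution
$$
\psi(t,x)=e^{-iu_1tx-iu_1^2t^3/3}\,\varphi(t,x+u_1t^2) \tag{15}
$$
removes the term $u_1x$ from (3). Thus (N1) defines the solution for all piecewise constant controls.

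**Theorem 3.3.** *Let $\gamma\ne0$ and $T>0$, and let $W$ be a nonzero real Schwartz function. Let $\mathcal G$ be passive on $L^2(\mathbb R)$, with $\|\mathcal G(a)\|=\|a\|$ on a compact set $K$. For every $\varepsilon>0$ there are piecewise constant real controls $u_1,u_2$ on $[0,T]$ such that the solutions of (3) satisfy*
$$
\sup_{a\in K}\|\psi(T)-\mathcal G(a)\|<\varepsilon.
$$

*Proof.* Call a map *fast* if, for every $\tau>0$, it lies in the closure of the solution operators of (3) with duration less than $\tau$. Fast maps form a closed class. By Lemma 2.1, this class is also closed under composition.

**Step 1: masks are fast.** Take $u_1=-\alpha/t$ and $u_2=0$ for time $t\to0$. Formula (15) shows that multiplication by $e^{i\alpha x}$ is fast.

For $y\ne0$ and $\alpha=y/(2t)$, Galilean invariance gives
$$
e^{-i\alpha x}\,\Psi_t(e^{i\alpha\,\cdot}a)(x)=e^{-iy^2/(4t)}(\Psi_ta)(x-y).
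$$
Taking $t=y^2/(8\pi k)$ with $k\to\infty$ shows that translations are fast.

Next take $u_1=0$ and $u_2=-\alpha/t$ for time $t$. For $b\in H^2$, compare $\psi(s)$ with $e^{i\alpha sW/t}b$. Duhamel's formula for the unitary group of $-\partial_x^2+u_2W$, together with (14), gives
$$
\|\psi(t)-e^{i\alpha W}b\|\le\|a-b\|+Ct\|b\|_{H^2}+Ct^{1/2}.
$$
Since $H^2$ is dense, $e^{i\alpha W}$ is fast. Hence so is $e^{i\phi}$ for every real linear combination $\phi$ of translates of $W$.

These combinations are dense in $C([-k,k];\mathbb R)$ for each $k$. Indeed, the Fourier transform of an annihilating measure is entire and vanishes wherever $\widehat W\ne0$, so the measure is zero. Every real measurable function is therefore an almost-everywhere limit of such combinations. By dominated convergence, all masks are fast.

**Step 2: a weak closure.** Let $\mathcal S_\tau$ consist of the finite compositions of masks and flows $\Psi_t$, $t>0$, with total time less than $\tau$. By Step 1, these maps lie in the closure of the solution operators of duration less than $\tau$.

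Fix a compact injective operator $\mathsf A$ and put $\|f\|_w=\|\mathsf Af\|$. On each closed ball this norm induces the weak topology, for which the ball is compact. By (N2), every element of $\mathcal S_\tau$ is uniformly continuous for $\|\cdot\|_w$ on such balls.

Let $\mathcal C_\tau$ consist of the passive maps that can be approximated by elements of $\mathcal S_\tau$ in $\|\cdot\|_w$, uniformly on each norm-compact set. This class is closed under compact-uniform limits. The proof of Lemma 2.1, using the uniform continuity just noted, gives
$$
\mathcal C_{\tau'}\circ\mathcal C_\tau\subset\mathcal C_{\tau+\tau'}.
$$
Thus $\mathcal C=\bigcap_{\tau>0}\mathcal C_\tau$ is closed under composition.

Every norm-preserving $F\in\mathcal C$ is fast. To see this, note that for $\Phi\in\mathcal S_\tau$,
$$
\|\Phi(a)-F(a)\|^2=2\operatorname{Re}\langle F(a)-\Phi(a),F(a)\rangle.
$$
As $a$ ranges over a compact set, so does $F(a)$. The right side therefore tends to zero uniformly when $\|\Phi(a)-F(a)\|_w$ does.

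**Step 3: linear maps.** Up to a constant phase, $e^{it\partial_x^2}$ is the metaplectic operator of the free matrix $\left(\begin{smallmatrix}1&4\pi t\\0&1\end{smallmatrix}\right)$. By Lemma 2.3, a given $w\in\mathcal W$ is a product of masks and $2k+4$ copies of $e^{it\partial_x^2}$, where $k$ is independent of $t$.

Replace each copy by $\Psi_t$. By (14) and telescoping, the error on a fixed ball is at most $C(2k+4)t^{1/2}$. Letting $t\to0$ gives $w\in\mathcal C$. By Proposition 2.4, $\mathcal C$ contains all unitary operators.

Let $P_m$ be the projection onto the first $m$ Hermite functions. Consider the unitary operator that interchanges the next $k$ Hermite functions with the following $k$ and fixes all others. It converges weakly to $P_m$ as $k\to\infty$. Hence $P_m\in\mathcal C$.

**Step 4: the Kerr layer.** Put $Z_\delta=e^{-i\delta\partial_x^2}\Psi_\delta$, so that
$$
Z_\delta b=b+i\gamma\int_0^\delta e^{-is\partial_x^2}\bigl(|\Psi_sb|^2\Psi_sb\bigr)\,ds.
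$$
The spaces $H^1(\mathbb R)$ and $H^3(\mathbb R)$ are algebras. For small $\delta$, the map $Z_\delta$ therefore has Lipschitz constant $1+C\delta$ on any fixed bounded subset of $H^1$.

On bounded subsets of $H^3$, both $Z_\delta b$ and $\sigma_{\gamma\delta}(b)$ equal $b+i\gamma\delta|b|^2b+O(\delta^2)$ in $H^1$. Moreover, the flow $s\mapsto\sigma_{\gamma s}(b)$ stays bounded in $H^3$ for bounded $s$. The discrete Gronwall inequality now shows that, for fixed $\lambda>0$,
$$
Z_{\lambda/k}^{\,k}\longrightarrow\sigma_{\gamma\lambda}\qquad(k\to\infty)
$$
in $H^1$, uniformly on bounded subsets of $H^3$.

Since $D_\lambda^{-1}\circ\sigma_{\gamma\lambda}\circ D_\lambda=\sigma_\gamma$, we obtain
$$
D_\lambda^{-1}\circ Z_{\lambda/k}^{\,k}\circ D_\lambda P_m\longrightarrow\sigma_\gamma\circ P_m
$$
uniformly on bounded subsets of $L^2$. For $\lambda<\tau$, the maps on the left belong to $\mathcal C_\tau$ by Steps 2 and 3. Hence $\sigma_\gamma\circ P_m\in\mathcal C$. Letting $m\to\infty$ gives $\sigma_\gamma\in\mathcal C$.

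**Step 5: conclusion.** Every Kerr network belongs to $\mathcal C$ and preserves the norm, so it is fast. Apply part 2 of Theorem 3.1 to $\Psi_{-T}\circ\mathcal G$. We obtain controls of durations $\tau_k\to0$ whose solution operators $\Phi_k$ converge to $\Psi_{-T}\circ\mathcal G$ uniformly on $K$.

Extend these controls by zero up to time $T$. By joint continuity of $(t,a)\mapsto\Psi_ta$, the resulting operators $\Psi_{T-\tau_k}\circ\Phi_k$ converge to $\mathcal G$ uniformly on $K$. ∎

Conversely, every limit of solution operators of (3) is passive and preserves the norm, so Theorem 3.3 identifies their closure. There is no conflict with symplectic non-squeezing [15], which concerns balls of $L^2$ rather than compact sets.
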